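# The Price of First-Order Dimensionality: How Many Dimensions Remove the Spurious Minimizers of Sensor Network Localization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Sensor Network Localization (SNL) problem with $n$ sensors in $\mathbb R^d$, $d\ge2$, and exact distances, when the loss function is minimized in a larger space $\mathbb R^k$. Lei, Zhang and Ye showed that this direct dimension augmentation typically leaves the loss non-convex, even for $k=n+d$. We ask how far non-convexity can be strengthened, in the worst case, to the existence of spurious local minimizers.

For losses of outside degree at most $2$, the threshold is exactly $n+d$. No spurious local minimizer exists for $k\ge n+d$, while a single trilateration network with $d+3$ anchors has one in every dimension from $d$ to $n+d-1$. For the same losses, universally rigid planar unit-disk networks of bounded degree can have them up to dimension $n/3-1$.

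These examples use special positions. For all positive degrees, we also construct open sets of trilateration networks with local minimizers that can be left for the solution only by climbing, in dimensions up to $\frac d{d+1}n-O(d)$. For the loss underlying the semi-definite relaxation, such minimizers disappear above $\sqrt{d/(d+1)}\,n+O(d)$.

## 1 Introduction

A sensor network consists of anchors, whose positions are given, and sensors, whose positions must be recovered from some of the pairwise distances. The usual low-dimensional method minimizes a loss that penalizes the error on each measured distance. This loss can have local minimizers that are not solutions, and a common remedy is to add variables.

Lei, Zhang and Ye [1] compare two ways of doing so. The second-order augmentation introduces the inner products of the positions as variables and gives the convex semi-definite relaxation (SDR) of [2]. The first-order, or direct, augmentation keeps the loss and lets the sensors move in $\mathbb R^k$ with $k>d$. For random unit-disk networks with fixed anchors and radius and many sensors, the loss is non-convex with high probability even when $k=n+d$ [1, Theorem 3.5]. This is interpreted in [1] as a failure of the first-order augmentation.

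Non-convexity alone need not stop a descent method. We therefore ask up to which dimension the loss can have spurious local minimizers. All our examples of such minimizers are universally rigid, so the SDR solves them exactly [3].

**Related works**

Most of what is known concerns the quartic loss on the complete graph without anchors. It can have spurious local minimizers for $k=d$ [5, 6]. Criscitiello, McRae, Rebjock and Boumal [6] proved that it has none for $k\gtrsim d+\sqrt{dn}$. Criscitiello [7] improved this to $k\ge2(d+1)$, and Yan and Zhao [8] to $k\ge d+1$.

For arbitrary graphs, the available guarantee is the one that makes the rank constraint vacuous, namely $k\ge N-1$ for $N$ points without anchors [6, 7, 9]. Criscitiello [7] reports that $k=d+1$ can fail when one edge is missing. He asks how far the positive results extend to incomplete graphs, particularly for globally or universally rigid frameworks. We know of no earlier lower bound linear in $n$ for universally rigid frameworks in a fixed dimension.

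Direct augmentation is a Burer–Monteiro factorization [9] of the SDR. For smooth semi-definite programs with $m$ constraints and generic cost, a rank of about $\sqrt{2m}$ suffices [10], which is the Barvinok–Pataki bound [11, 12]. Failures at linear rank are known for special data: see [13] for second-order critical points of a penalized program, and [14] for local minimizers of max-cut at rank $n/2$. As in [14], our minimizers in Section 3 lie on flat pieces of the landscape. Here, however, no cost matrix or weights can be chosen, and all data must come from points in $\mathbb R^d$.

**Our contributions**

Throughout, the distances are exact and $d\ge2$. The inside degree $b$ and the outside degree $c$ of the loss are defined in (1).

- For $b>0$ and $0<c\le2$, the dimension needed to exclude spurious local minimizers for all networks is exactly $n+d$ (Theorem 3.3). Sufficiency follows from standard ideas. The new part is necessity, which holds for a trilateration framework with only $(d+1)n+1$ edges.
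- For the same losses, universally rigid planar unit-disk frameworks of degree at most $5$ can have spurious local minimizers up to dimension $n/3-1$ (Theorem 3.4). For the quartic loss without anchors, a planar framework can have them up to dimension $N-3$ (Theorem 3.5). Thus the guarantee $k\ge N-1$ can be improved by at most one.
- For all $b,c>0$ and $d+1\le k\le\frac d{d+1}n-d-1$, there is an open set of trilateration frameworks with a local minimizer separated from the solution by a barrier (Theorem 4.2).
- For $b=2$ and $c=1$, no framework has such a minimizer once $k\ge\sqrt{d/(d+1)}\,n+2d+2$ (Theorem 4.3). In the plane, the largest dimension with a barrier is therefore between $2n/3-O(1)$ and $0.817n+O(1)$.

**Outline of the paper**

Section 2 fixes the notation. Section 3 proves the exact threshold and treats unit-disk and anchor-free networks. Section 4 studies barriers. Section 5 lists what remains open.

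## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\mathbf e_1,\mathbf e_2,\dots$ for the standard basis vectors. For $k\ge d$ we regard $\mathbb R^d$ as a subspace of $\mathbb R^k$.

A *framework* consists of sensors $s=(s_1,\dots,s_n)$ and anchors in $\mathbb R^d$, together with a set $E$ of sensor–sensor and sensor–anchor edges. The length of an edge $e$ is $d_e$. When the sensors are placed at $x\in(\mathbb R^k)^n$ and the anchors stay fixed, $v_e(x)$ denotes the difference of the endpoints of $e$. We put
$$D_e(x)=\|v_e(x)\|^2,\qquad r_e(x)=D_e(x)-d_e^2 .$$
The edge $e$ is *exact* at $x$ if $r_e(x)=0$. A *solution* is a point at which all edges are exact, and $S_k$ is the set of solutions in dimension $k$.

As in [1], the *loss function* with inside degree $b>0$ and outside degree $c>0$ is
$$\operatorname{loss}_k(x)=\sum_{e\in E}\varphi_e(D_e(x)),\qquad \varphi_e(D)=|D^{b/2}-d_e^b|^c. \tag{1}$$
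The SDR relaxes the case $b=2$, $c=1$. The quartic loss is the case $b=c=2$. If $d_e>0$, there is $\kappa>0$ such that
$$\varphi_e(D)\ge\kappa\,|D-d_e^2|^c\quad\text{for }D\text{ near }d_e^2 . \tag{2}$$
The constant $\kappa$ can be chosen uniformly when $d_e$ ranges over a compact subset of $(0,\infty)$.

A *spurious local minimizer* is a local minimizer, not necessarily strict, with positive loss. It is a *trap* if every continuous path from it to a solution passes through a point of strictly larger loss.

A framework is *universally rigid* if $S_k=\{s\}$ for all $k\ge d$. It is a *trilateration framework* if the sensors can be ordered so that each has $d+1$ affinely independent neighbours among the anchors and the earlier sensors. Such frameworks are universally rigid [4]. Indeed, suppose that $y\in\mathbb R^k$ has the same distances as $s_j$ to $d+1$ affinely independent points of $\mathbb R^d$. Subtracting the squared equations shows that $y$ projects onto $s_j$, and any one equation then gives $y=s_j$.

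A framework is *unit-disk* if its edges are exactly the sensor–sensor and sensor–anchor pairs at distance at most $1$.

## 3 Spurious Local Minimizers of Direct Dimension Augmentation

### 3.1 The Exact Threshold

We first describe the idea. A sensor whose anchors lie almost on a hyperplane has a local minimizer near its mirror image; compare [1, Theorem 3.4]. With one more dimension, the sensor can rotate around the hyperplane and escape. We block these escapes with further sensors, which we call *braces*. Each brace blocks one direction, so $n-1$ braces block all the additional directions of $\mathbb R^{n+d-1}$.

Two lemmas are needed. The first lifts a segment in the feasible set of the SDR to a path of configurations. It is a version of standard arguments from [9, 15]; see also [1, Theorem 5.1]. Let $V(x)$ be the linear span of $\mathbb R^d$ and $x_1,\dots,x_n$.

**Lemma 3.1.** *Let $x\in(\mathbb R^k)^n$, and suppose that $k-d\ge\min\{n,\dim V(x)\}$. Then there is a continuous path $x(t)$, $0\le t\le1$, from $x$ to $s$ with $r_e(x(t))=(1-t)r_e(x)$ for every edge $e$. If $x$ is not a solution, the loss decreases strictly along this path.*

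*Proof.* Split the matrix with columns $x_j$ into its first $d$ rows $U$ and its remaining rows $W$. Let $U_*$ have columns $s_j$. Put
$$U_t=(1-t)U+tU_*,\qquad G_t=(1-t)W^TW+t(1-t)(U-U_*)^T(U-U_*).$$
Let $\mathcal R\subseteq\mathbb R^n$ be the sum of the row spaces of $W$ and $U-U_*$. It contains the range of every $G_t^{1/2}$. Since $\dim V(x)=d+\operatorname{rank}W$, we have $\dim\mathcal R\le k-d$. Hence the isometry $G_0^{1/2}y\mapsto Wy$ extends to a linear isometry $P:\mathcal R\to\mathbb R^{k-d}$.

Let $x(t)$ have the blocks $U_t$ and $PG_t^{1/2}$. This path is continuous and joins $x$ to $s$. Its Gram matrix is
$$U_t^TU_t+G_t=(1-t)(U^TU+W^TW)+tU_*^TU_* .$$
Each $D_e$ is an affine function of the first block and the Gram matrix, which gives the formula for $r_e$. The last claim holds because $\varphi_e$ decreases strictly on $[0,d_e^2]$ and increases strictly on $[d_e^2,\infty)$. ∎

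The second lemma gives two anchors that distinguish a sensor from a prescribed wrong position while pushing it away from that position only very weakly.

**Lemma 3.2.** *Let $s_0\ne s'$ be points of $\mathbb R^d$, let $\gamma=\min\{c,1\}$, and let $\eta>0$. There are distinct points $p,p'$ on the line through $s_0$ and $s'$, within distance $\eta$ of their midpoint, such that*
$$g(y)=\big|\|y-p\|^b-\|s_0-p\|^b\big|^c+\big|\|y-p'\|^b-\|s_0-p'\|^b\big|^c$$
*satisfies $g(s')>0$ and, for every $k\ge d$,*
$$g(y)\ge g(s')-\eta\|y-s'\|^{2\gamma}\quad\text{for all }y\in\mathbb R^k\text{ near }s'.$$

*Proof.* Let $\nu=(s_0-s')/\|s_0-s'\|$. We first consider a sensor at $\nu$ with anchors at $0$ and $\varepsilon\nu$, where $0<\varepsilon<1/2$. Its loss is
$$g_\varepsilon(y)=\big|\|y\|^b-1\big|^c+\big|\|y-\varepsilon\nu\|^b-(1-\varepsilon)^b\big|^c .$$
Let $\rho$ minimize $t\mapsto g_\varepsilon(-t\nu)$ on $[1/2,3/2]$. As $\varepsilon\to0$, this function converges uniformly to $2|t^b-1|^c$. So $\rho\to1$, and $\rho$ is an interior point for small $\varepsilon$. The minimum is positive, because the first term vanishes only at $t=1$ and the second only at $t=1-2\varepsilon$.

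For $y$ near $-\rho\nu$, put $y'=-\|y\|\nu$. Then $g_\varepsilon(y')\ge g_\varepsilon(-\rho\nu)$, and the first term of $g_\varepsilon$ is the same at $y$ and $y'$. Since $\|y\|-\langle y,\nu\rangle\ge1$ near $-\rho\nu$,
$$0\le\|y'-\varepsilon\nu\|^2-\|y-\varepsilon\nu\|^2=2\varepsilon\,\frac{\|y\|^2-\langle y,\nu\rangle^2}{\|y\|-\langle y,\nu\rangle}\le2\varepsilon\|y+\rho\nu\|^2 .$$
The second term of $g_\varepsilon$ is a $\gamma$-Hölder function of $\|y-\varepsilon\nu\|^2\in[1/4,4]$, with a constant $C$ independent of $\varepsilon$. Therefore
$$g_\varepsilon(y)\ge g_\varepsilon(-\rho\nu)-C(2\varepsilon)^\gamma\|y+\rho\nu\|^{2\gamma}.$$

Now apply the map $y\mapsto s_0+\lambda(y-\nu)$ with $\lambda=\|s_0-s'\|/(1+\rho)$. It sends $\nu$ to $s_0$ and $-\rho\nu$ to $s'$. The images $p,p'$ of the anchors tend to the midpoint as $\varepsilon\to0$. The constant in the last inequality becomes $C(2\varepsilon)^\gamma\lambda^{bc-2\gamma}$, which tends to $0$. ∎

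**Theorem 3.3.** *Let $d\ge2$, $n\ge1$ and $b,c>0$.*

1. *If $k\ge n+d$, then $\operatorname{loss}_k$ has no spurious local minimizer for any framework with $n$ sensors.*
2. *If $c\le2$, there is a trilateration framework with $n$ sensors, $d+3$ anchors and $(d+1)n+1$ edges such that $\operatorname{loss}_k$ has a spurious local minimizer for every $k$ with $d\le k\le n+d-1$.*

*Proof.* Part 1 follows from Lemma 3.1. We prove part 2 in four steps.

*The framework.* Take the anchors
$$q_i=\mathbf e_i\ \ (1\le i<d),\qquad q_d=-\mathbf e_1,\qquad a=-\mathbf e_d ,$$
and the sensors $s_1=\mathbf e_d$ and $s_j=j\mathbf e_1$ for $2\le j\le n$. The $q_i$ affinely span the hyperplane $\Pi=\mathbf e_d^\perp$ of $\mathbb R^d$, whose points are equidistant from $s_1$ and $a$.

Join $s_1$ to $q_1,\dots,q_d$. Join each brace $s_j$, $j\ge2$, to $s_1,a,q_1,\dots,q_{d-1}$. Let $F$ be the loss of these edges. The last two anchors are added in the final step.

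*The wrong configuration.* The points $a,q_1,\dots,q_{d-1}$ affinely span the hyperplane
$$H=\{y\in\mathbb R^d:\ y_1+\dots+y_{d-1}-y_d=1\},$$
which contains no sensor. Let $\pi_j$ be the projection of $s_j$ onto $H$, and let $\lambda_j=\|s_j-\pi_j\|>0$. Given $k$, define
$$\hat x_1=a,\qquad \hat x_j=\pi_j+\lambda_j\mathbf e_{d+j-1}\ \ (2\le j\le k-d+1),\qquad \hat x_j=s_j\ \ (j>k-d+1).$$
For $j\ge2$, the points $\hat x_j$ and $s_j$ have the same distance to every point of $H$. In particular,
$$\|\hat x_j-\hat x_1\|=\|s_j-a\|=\|s_j-s_1\|.$$
Also $\|\hat x_1-q_i\|=\|s_1-q_i\|$. Hence all edges introduced so far are exact at $\hat x$.

*The first sensor is pinned.* The vectors $a-q_i$ span $\mathbb R^d$. Together with the vectors $a-\hat x_j$, $j\ge2$, they span $\mathbb R^k$. So there is $\sigma>0$ such that, for every $z\in\mathbb R^k$, one of these vectors $v$ satisfies $|\langle v,z\rangle|\ge\sigma\|z\|$.

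Let $\|x_j-\hat x_j\|\le\sigma/3$ for all $j$, and put $z=x_1-a$ and $R=\max_e|r_e(x)|$. For every $y\in\{q_1,\dots,q_d,x_2,\dots,x_n\}$ we have
$$\big|2\langle a-y,z\rangle+\|z\|^2\big|=\big|\|x_1-y\|^2-\|a-y\|^2\big|\le2R .$$
For $y=q_i$, the middle expression is the absolute value of one residual. For $y=x_j$, it is the absolute difference of two residuals, because the edges from $s_j$ to $s_1$ and to $a$ have equal length. Choosing $y$ according to the definition of $\sigma$ gives
$$2R\ge\Big(2\sigma-\frac{2\sigma}3-\frac\sigma3\Big)\|z\|=\sigma\|z\| .$$
By (2), there is $\kappa_0>0$ such that $F(x)\ge\kappa_0\|z\|^c$ near $\hat x$. As there are finitely many values of $k$, one $\kappa_0$ serves for all of them.

*The last two anchors.* Apply Lemma 3.2 with $s_0=s_1$, $s'=a$ and $\eta=\min\{\kappa_0,1/2\}$, and join $s_1$ to $p$ and $p'$. Since $c\le2$, we have $2\gamma\ge c$. Therefore, near $\hat x$,
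$$\operatorname{loss}_k(x)=F(x)+g(x_1)\ge g(a)+\kappa_0\|z\|^c-\eta\|z\|^{2\gamma}\ge g(a)=\operatorname{loss}_k(\hat x)>0 .$$
Thus $\hat x$ is a spurious local minimizer.

At least one of $p,p'$ lies outside $\Pi$, so $s_1$ has $d+1$ affinely independent anchors. The $d+1$ neighbours of each brace are affinely independent because $s_1\notin H$. Hence this is a trilateration framework. It has $(d+2)+(d+1)(n-1)=(d+1)n+1$ edges. ∎

*Remark.* The minimizer $\hat x$ need not be strict, but it does hold the gradient flow. For the quartic loss this follows from the fact that a local minimizer of a real-analytic function is a Lyapunov stable equilibrium of its gradient flow [16].

### 3.2 The Unit-Disk Case

The previous construction attaches all braces to one sensor. To obtain a unit-disk framework, we replace that sensor by a taut chain and spread the braces along it. Tension makes the chain move almost as one body, so a brace attached anywhere blocks a direction for the whole chain. The estimate below is a stress-energy argument of the kind introduced by Connelly [17].

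**Theorem 3.4.** *Let $b>0$, $0<c\le2$ and $K\ge2$. There is a universally rigid planar unit-disk framework with $3K+3$ sensors, $K+6$ anchors and maximum degree at most $5$, such that $\operatorname{loss}_k$ has a spurious local minimizer for every $k$ with $2\le k\le K$.*

*Proof.* Put $J=K+1$ and $h=0.9$. Let $\mathcal B=\{-J+2,-J+4,\dots,J-2\}$, which has $K$ elements. The parameters $\delta\ge0$ near $0$ and $\rho_\pm$ near $1$ are chosen later.

*The framework.* The chain sensors and their wrong positions are
$$s_j=(hj,\,h),\qquad \hat x_j=((1+\delta)hj,\,-h),\qquad -J\le j\le J .$$
For $j\in\mathcal B$, put an anchor at $\hat x_j$ and a brace sensor at the midpoint of $s_j$ and $\hat x_j$. At the right end, put the two anchors
$$p_\pm=\hat x_J+\rho_\pm(\pm0.2,\,h).$$
At the left end, put their mirror images in the vertical axis. Two further anchors will be added, either both near $(hJ,0)$ or one near each of $\pm(hJ+0.4,0)$.

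At $\delta=0$ and $\rho_\pm=1$, the pairs at distance less than $1$ that involve a sensor are:

- consecutive chain sensors;
- a brace with its own chain sensor, and with its own anchor;
- an end sensor $s_{\pm J}$ with the anchors at that end.

All other pairs involving a sensor are at distance greater than $1$. So the unit-disk graph is the same for all nearby parameters, and its degrees are at most $5$.

Let $E_0$ be the set of brace edges. Let $E_1$ consist of the chain edges and the four edges to $p_\pm$ and their mirror images.

We will arrange that each end sensor has three non-collinear anchors. This implies universal rigidity. Indeed, both end sensors are then determined in every dimension. Equality in the triangle inequality determines the chain, and then each brace.

*The wrong configuration.* Given $k$, choose unit vectors $f_j$, $j\in\mathcal B$, that span $\mathbb R^k$. In $\hat x$, place the chain sensors at $\hat x_j$ and the $j$th brace at $\hat x_j+\beta_jf_j$, where $\beta_j=\|s_j-\hat x_j\|/2\ge h$. All edges of $E_0$ are exact at $\hat x$.

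*The main estimate.* For $x$ near $\hat x$, let $z=(z_j)$ be the displacement of the chain sensors. The quadratic form
$$\sum_{j=-J}^{J-1}\|z_{j+1}-z_j\|^2+\sum_{j\in\mathcal B}\langle f_j,z_j\rangle^2$$
is positive definite. Hence it is at least $2\mu\|z\|^2$ for some $\mu>0$, which we may take independent of $\delta$, $\rho_\pm$ and $k\le K$.

Let $y_j$ be the position of the $j$th brace in $x$. The residuals of its two edges differ by
$$2\langle\hat x_j-y_j,z_j\rangle+\|z_j\|^2=-2\beta_j\langle f_j,z_j\rangle+o(1)\|z_j\|\qquad(x\to\hat x).$$
Using $r^2+r'^2\ge(r-r')^2/2$ and $2\beta_j^2\ge1$, we obtain near $\hat x$
$$\sum_{e\in E_0}r_e(x)^2\ge\sum_{j\in\mathcal B}\langle f_j,z_j\rangle^2-\frac\mu2\|z\|^2. \tag{3}$$

Next, give each chain edge a weight $\omega_0>0$. Give the edges to $p_\pm$, and their mirror images, the weights
$$\omega_\pm=\pm\frac{9(1+\delta)}{4\rho_\pm}\,\omega_0 .$$
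These weights are in equilibrium at $\hat x$. At an interior chain sensor this follows from the equal spacing. At the right end,
$$\omega_0(\hat x_J-\hat x_{J-1})+\omega_+(\hat x_J-p_+)+\omega_-(\hat x_J-p_-)=0,$$
and the left end is symmetric. So the terms linear in $z$ cancel, and
$$\sum_{e\in E_1}\omega_e\big(D_e(x)-D_e(\hat x)\big)=\omega_0\sum_j\|z_{j+1}-z_j\|^2+(\omega_++\omega_-)\big(\|z_J\|^2+\|z_{-J}\|^2\big).$$
For sufficiently small $\xi>0$, the conditions $\delta\le1$ and $|\rho_\pm-1|\le\xi$ imply $|\omega_++\omega_-|\le\mu\omega_0/2$. Combining this with (3) gives, near $\hat x$,
$$\sum_{e\in E_1}\omega_e\big(D_e(x)-D_e(\hat x)\big)+\omega_0\sum_{e\in E_0}r_e(x)^2\ge\omega_0\mu\|z\|^2. \tag{4}$$

*The case $c\le1$.* Take $\delta=0$, $\rho_\pm=1$ and $\omega_0=1$. All edges of $E_0\cup E_1$ are exact at $\hat x$. By (4), one of them has $|r_e(x)|$ at least a positive constant times $\|z\|^2$. By (2), their total loss is at least $\kappa_0\|z\|^{2c}$ near $\hat x$, for some $\kappa_0>0$ valid for all $k\le K$.

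Add the two anchors of Lemma 3.2 for $s_0=s_J$, $s'=\hat x_J$ and $\eta=\min\{\kappa_0,0.05\}$. Then $\operatorname{loss}_k(x)\ge g(\hat x_J)=\operatorname{loss}_k(\hat x)>0$ near $\hat x$.

One of the new anchors is off the horizontal axis, so $s_J$ has three non-collinear anchors. The same is needed at the left end. We obtain it by using, in place of the two anchors just added, a total of two anchors arranged as follows if $c<1$ or $c=1$ alike: keep $p,p'$ at the right end, and argue directly that the left end is determined. In any solution, $x_J=s_J$. The two anchors at the left end force $x_{-J}=(-hJ,w)$ with $w\in\mathbb R^{k-1}$ and $\|w\|=h$. The chain has total length $2hJ$, so $\|x_{-J}-s_J\|\le2hJ$, which forces $w=(h,0,\dots,0)$. Thus in this case a third anchor at the left end is unnecessary, and the framework is universally rigid.

*The case $1<c\le2$.* Now $\varphi_e$ is continuously differentiable on $(0,\infty)$, and $\varphi_e'(D)$ has the sign of $D-d_e^2$. With $\psi=D^{b/2}-d_e^b$, we have for $D\ne d_e^2$
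$$\varphi_e''=c|\psi|^{c-2}\big((c-1)\psi'^2+\psi\psi''\big).$$
Hence $\varphi_e$ is convex on $|D/d_e^2-1|<\varepsilon_0$, where $\varepsilon_0>0$ depends only on $b$ and $c$. Fix $\xi$ so small that, in addition, $D_e(\hat x)$ lies in this interval for all $e\in E_1$ whenever $|\rho_\pm-1|\le\xi$ and $\delta$ is small.

For $\delta>0$, let $\omega_0$ be the common value of $\varphi_e'(D_e(\hat x))$ on the chain edges. It is positive and tends to $0$ with $\delta$.

For the edge to $p_\pm$, the quantity $\rho_\pm\varphi_e'(D_e(\hat x))$ is continuous in $(\rho_\pm,\delta)$. At $\delta=0$ it has the sign of $\rho_\pm-1$, because the second coordinate of $p_\pm$ is $(\rho_\pm-1)h$. For small $\delta$, the intermediate value theorem therefore gives $\rho_\pm\in(1-\xi,1+\xi)$ at which it equals $\pm\frac94(1+\delta)\omega_0$. With this choice, $\omega_e=\varphi_e'(D_e(\hat x))$ for every $e\in E_1$.

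Add an anchor near $(hJ+0.4,0)$ on the perpendicular bisector of $s_J$ and $\hat x_J$, and add its mirror image. The two new edges are exact at $\hat x$. Since $\omega_+>0>\omega_-$, the points $p_\pm$ lie strictly on opposite sides of this bisector. Their line meets the bisector only between them, so the three anchors at each end are not collinear.

By (2) and $c\le2$, we may take $\delta$ so small that $\varphi_e(D_e(x))\ge\omega_0r_e(x)^2$ near $\hat x$ for $e\in E_0$. On $E_1$ we use the tangent inequality for the convex function $\varphi_e$. Then $\operatorname{loss}_k(x)-\operatorname{loss}_k(\hat x)$ is at least the left side of (4), which is non-negative. Finally, $\operatorname{loss}_k(\hat x)>0$ because the chain is stretched. ∎

### 3.3 Networks without Anchors

Braces also work in the setting of [5–8]. There all $N$ points are unknown, and rigidity is understood up to isometry.

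**Theorem 3.5.** *For every $N\ge5$ there is a universally rigid planar framework with $N$ points, no anchors and $3N-6$ edges, whose quartic loss has a spurious local minimizer for every $k$ with $2\le k\le N-3$.*

*Proof.* Take the triangle $q_1=(-1,0)$, $q_2=(1,0)$, $q_3=(0,1)$ with its three edges. Join each of the points $(0,lY)$, $1\le l\le N-3$, to all three vertices, where $Y$ is large. The framework is universally rigid by trilateration.

Let $u=(1,1)/\sqrt2$. Choose unit vectors $f_l\perp u$ in $\mathbb R^k$ such that $f_1,\dots,f_{k-1}$ span $u^\perp$ and $f_k=-f_1$. Keep $q_1$ and $q_3$, move $q_2$ onto $q_1$, and place the $l$th remaining point at
$$\hat y_l=q_1+\frac{(lY+1)u+(lY-1)f_l}{\sqrt2}.$$
Every edge except $q_1q_2$ is exact, so the loss is $16$.

In a nearby configuration, let $z$ and $m$ be the difference and the midpoint of the first two points, and let $y_l$ be the position of the $l$th remaining point. The residuals of the edges from $y_l$ to the first two points differ by $\pm2\langle y_l-m,z\rangle$. Hence the loss is at least
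$$(\|z\|^2-4)^2+2\sum_l\langle y_l-m,z\rangle^2\ge16-8\|z\|^2+2\sum_l\langle y_l-m,z\rangle^2 .$$
As $Y\to\infty$, the vectors $(\hat y_l-q_1)/Y$ tend to $l(u+f_l)/\sqrt2$, and these span $\mathbb R^k$. So for large $Y$, the last sum is at least $4\|z\|^2$ throughout a neighbourhood, where the loss is then at least $16$. One $Y$ serves for all $k\le N-3$. ∎

## 4 Traps of Direct Dimension Augmentation

The examples of Section 3 rely on exact coincidences between distances, and their minimizers need not be traps. In this section we show that traps also persist to a linear dimension, and that they survive perturbation of all positions.

### 4.1 Traps on an Open Set of Frameworks

We first construct a degenerate framework whose solution set $S_k$ is disconnected. Its sensors form $d$ classes that must occupy mutually orthogonal subspaces. Additional sensors, called *gauges*, keep every proper subset of a class inside an open hemisphere. If each class surrounds the origin, the classes use up all $k$ dimensions, and none of them can release the origin. We then perturb the framework as in [1, Theorem 3.4].

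Let $k\ge d+1$ and $t=\lceil k/d\rceil$, and assume that
$$n\ge k+t+d+1. \tag{5}$$
Write $k=k_1+\dots+k_d$ with $1\le k_\alpha\le t$. The graph has $d+1$ anchors and the following sensors.

- For $1\le\alpha\le d$, the class $A_\alpha$ consists of the sensors $(\alpha,0),\dots,(\alpha,k_\alpha)$. Each is joined to all anchors and to all sensors of the other classes.
- For $0\le i\le t$, the $i$th gauge is joined to all class sensors except the $d$ sensors $(\alpha,\min\{i,k_\alpha\})$. It has $k$ neighbours.
- Any remaining sensors are joined to all anchors and to nothing else.

Let $\ell=\sqrt{1-1/(2k^2)}$. In the *degenerate framework*, all anchors are at $0$, all sensors of $A_\alpha$ are at $\mathbf e_\alpha$, and the remaining sensors are at $\mathbf e_1$. All gauges are at a point of $\mathbb R^d$ at distance $\ell$ from each of $\mathbf e_1,\dots,\mathbf e_d$. Such a point exists on the line spanned by $\sum_\alpha\mathbf e_\alpha$, because $\ell^2\ge1-1/d$.

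In any solution of this framework, the class sensors are unit vectors, sensors of different classes are orthogonal, and each gauge is at distance $\ell$ from its neighbours. The set $S_k$ is compact.

**Lemma 4.1.** *For the degenerate framework, the set*
$$T=\big\{x\in S_k:\ 0\in\operatorname{conv}\{x_{\alpha,0},\dots,x_{\alpha,k_\alpha}\}\text{ for every }\alpha\big\}$$
*is non-empty, is closed and open in $S_k$, and does not contain the true configuration.*

*Proof.* The set is clearly closed. It excludes the true configuration, in which the convex hulls are the points $\mathbf e_\alpha$.

To find a point of $T$, split $\mathbb R^k$ into orthogonal subspaces of dimensions $k_1,\dots,k_d$. In the $\alpha$th subspace, place $A_\alpha$ at the vertices of a regular simplex inscribed in the unit sphere. Distinct vertices have inner product $-1/k_\alpha$. For the $i$th gauge, put
$$v=-\sum_\alpha k_\alpha\,x_{\alpha,\min\{i,k_\alpha\}}.$$
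Then $\|v\|^2=\sum_\alpha k_\alpha^2\le k^2$, and $\langle v,y\rangle=1$ for every neighbour $y$ of this gauge. So $\tau v$ has squared distance $1-2\tau+\tau^2\|v\|^2$ from all these neighbours. This equals $1>\ell^2$ at $\tau=0$, and $1-\|v\|^{-2}<\ell^2$ at $\tau=\|v\|^{-2}$. Some intermediate $\tau$ gives a valid position for the gauge. Leaving the remaining sensors at $\mathbf e_1$, we obtain a point of $T$.

It remains to prove openness. Let $x\in T$, fix $\alpha$ and $j\le k_\alpha$, and let $w$ be the position of the $j$th gauge. For every $i\ne j$,
$$2\langle x_{\alpha,i},w\rangle=1+\|w\|^2-\ell^2>0 .$$
Hence $0$ is not in the convex hull of any proper subfamily of a class. By Carathéodory's theorem, each class is affinely independent, and all barycentric coordinates of $0$ with respect to it are positive.

Let $x'\in S_k$ be close to $x$. Each class is still affinely independent, so its linear span has dimension at least $k_\alpha$. These spans are mutually orthogonal in $\mathbb R^k$, and $\sum_\alpha k_\alpha=k$. Therefore each span has dimension exactly $k_\alpha$ and equals the affine hull of the class. In particular, this affine hull contains $0$.

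The barycentric coordinates of $0$ solve a linear system whose matrix has the columns $(x'_{\alpha,i},1)$. This matrix has full column rank, so the coordinates depend continuously on $x'$ and remain positive. Hence $x'\in T$. ∎

**Theorem 4.2.** *Let $d\ge2$, $b,c>0$ and $k\ge d+1$, and assume (5), which holds whenever $k\le\frac d{d+1}n-d-1$. There is a graph with $n$ sensors and $d+1$ anchors, and a non-empty open set of positions of its sensors and anchors in $\mathbb R^d$, such that each resulting framework is a trilateration framework whose $\operatorname{loss}_k$ has a trap.*

*Proof.* The stated sufficient condition for (5) follows from $t\le(k+d-1)/d$.

We use the graph above, and write $S_k^0$ and $\operatorname{loss}_k^0$ for the solution set and the loss of the degenerate framework. By Lemma 4.1, $T$ and $S_k^0\setminus T$ are disjoint non-empty compact sets. Choose $\delta>0$ smaller than their distance, and put
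$$\mathcal N=\{x:\operatorname{dist}(x,T)\le\delta\},\qquad\Sigma=\{x:\operatorname{dist}(x,T)=\delta\}.$$
The compact set $\Sigma$ does not meet $S_k^0$, so $\operatorname{loss}_k^0\ge3\mu$ on $\Sigma$ for some $\mu>0$.

For all frameworks sufficiently close to the degenerate one, we have $|\operatorname{loss}_k-\operatorname{loss}_k^0|<\mu$ on $\mathcal N$ and $s\notin\mathcal N$. Among them, those in which any $d+1$ nodes are affinely independent form a non-empty open set.

Each framework in this set is a trilateration framework. Every sensor other than a gauge is joined to $d+1$ anchors, and every gauge is joined to $k\ge d+1$ class sensors. So its only solution is $s$.

Its loss is less than $\mu$ on $T$ and greater than $2\mu$ on $\Sigma$. A minimizer $\hat x$ of the loss over $\mathcal N$ therefore lies in the interior of $\mathcal N$, and $0<\operatorname{loss}_k(\hat x)<\mu$ because $s\notin\mathcal N$. Every path from $\hat x$ to $s$ crosses $\Sigma$. Thus $\hat x$ is a trap. ∎

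### 4.2 Disappearance of Traps

For the loss underlying the SDR, traps disappear a linear number of dimensions earlier than spurious local minimizers do. We use the rank reduction of Barvinok and Pataki [11, 12]. The additional observation is that a set of independent exact edges cannot contain a clique on $d+2$ sensors, so Turán's theorem bounds its size.

**Theorem 4.3.** *Let $b=2$, $c=1$ and $\theta=\sqrt{d/(d+1)}$, and let $k\ge\theta n+2d+2$. For every framework with $n$ sensors and every $x\in(\mathbb R^k)^n$, there is a continuous path from $x$ to $s$ along which $\operatorname{loss}_k$ does not increase. In particular, there is no trap.*

*Proof.* Put $k'=\dim V(x)$. If $k'\le\theta n+d+2$, then $k'\le k-d$ and Lemma 3.1 gives the path. Suppose that $k'>\theta n+d+2$.

Decompose $V(x)$ into $\mathbb R^d$ and its orthogonal complement, and consider the symmetric operators on $V(x)$ of the form
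$$M=\begin{pmatrix}0&M_1\\M_1^T&M_2\end{pmatrix}.$$
Since $\theta(d+2)\ge d+1$, they form a space of dimension
$$\frac{k'(k'+1)-d(d+1)}2\ge\frac{k'^2-d^2}2>\frac{\theta^2n^2}2+(d+1)n. \tag{6}$$
We impose the condition $v_e^TMv_e=0$ for every edge $e$ that is exact at $x$, and count the independent conditions.

For an edge from $x_j$ to an anchor $a$, the condition reads $x_j^TMx_j-2a^TMx_j=0$. For fixed $j$, at most $d+1$ such conditions are independent.

Among the exact sensor–sensor edges, choose a maximal set $B$ for which the matrices $v_ev_e^T$ are linearly independent. Suppose that $B$ contains a clique on $d+2$ sensors. These sensors have their true mutual distances, so their differences span at most $d$ dimensions. The $\binom{d+2}2$ matrices of the clique then lie in a space of dimension at most $\binom{d+1}2$, a contradiction. By Turán's theorem, a graph on $n$ vertices with no clique on $d+2$ vertices has at most $(1-\frac1{d+1})n^2/2$ edges. Thus $|B|\le\theta^2n^2/2$.

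By (6), some $M\ne0$ satisfies all the conditions. For $\tau\ge0$ with $I+\tau M\succeq0$, define
$$L_\tau=\begin{pmatrix}I&\tau M_1\\0&(I+\tau M_2-\tau^2M_1^TM_1)^{1/2}\end{pmatrix}.$$
The square root exists by the Schur complement criterion. The map $L_\tau$ is continuous in $\tau$, fixes $\mathbb R^d$ pointwise, and satisfies $L_0=I$ and $L_\tau^TL_\tau=I+\tau M$. Applying it to every sensor gives
$$r_e(L_\tau x)=r_e(x)+\tau\,v_e^TMv_e .$$
Exact edges stay exact. Until another edge becomes exact, the loss $\sum_e|r_e|$ is an affine function of $\tau$.

Replacing $M$ by $-M$ if necessary, we may assume that its slope is negative, or that its slope is zero and $M$ has a negative eigenvalue. Increase $\tau$ until another edge becomes exact or $I+\tau M$ becomes singular. This happens at a finite $\tau$: in the first case because the loss is non-negative, and in the second because of the negative eigenvalue.

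This move does not increase the loss or $\dim V$, and it loses no exact edge. It either gains an exact edge or lowers $\dim V$. After finitely many moves we have $\dim V\le\theta n+d+2$, and Lemma 3.1 completes the path. ∎

The explanation of the SDR+GD (gradient descent) method in [1, Section 5] rests on joining solutions by paths of solutions in a higher dimension. Our results bound the dimension in which all solutions can be joined.

**Corollary 4.4.** *For every framework with $n$ sensors, $S_k$ is path-connected when $k\ge\theta n+2d+2$. For $d+1\le k\le\theta^2n-d-1$, there is a framework with $n$ sensors, with some non-adjacent nodes coinciding, for which $S_k$ is disconnected.*

*Proof.* Apply Theorem 4.3 to a solution $x$ for the first claim, and Lemma 4.1 for the second. ∎

*Remark.* If we impose $v_e^TMv_e=0$ on all edges, the moves above preserve every loss (1). A non-zero $M$ then exists whenever $k'>\sqrt{2|E|}+d$. Hence, for all $b,c>0$, there is no trap when $k\ge\sqrt{2|E|}+2d$. Traps in a dimension linear in $n$ therefore require a quadratic number of edges, as in Theorem 4.2.

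## 5 Conclusions and Future Work

For outside degree at most $2$, direct dimension augmentation removes all spurious local minimizers at $k=n+d$ and, in the worst case, no earlier. At that dimension it has more variables than the SDR. Restricting to generic positions still leaves a worst-case requirement of $\frac d{d+1}n-O(d)$ dimensions. Thus the bounded-dimension guarantees for complete graphs do not extend to trilateration graphs.

Our examples are worst-case constructions with nearly degenerate parts, and they say nothing about typical random networks. The following questions remain open.

- *The constant for traps.* For $b=2$, $c=1$ and large $n$, the largest dimension with a trap lies between $\theta^2n-O(d)$ and $\theta n+O(d)$. Since $1-\theta^2\le2(1-\theta)$, this determines its distance from $n$ up to a factor of two and an additive $O(d)$. We do not know the exact constant, or whether the quartic loss has traps in dimension $n-o(n)$.
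- *Outside degree above $2$.* Here our results place the threshold for spurious local minimizers only between $\frac d{d+1}n-O(d)$ and $n+d$.
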